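# The complexity of the cover inequality cutting plane algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klabjan et al. (Oper. Res. Lett. 23 (1998) 35–40) determined the complexity of finding one violated cover inequality. We study the algorithm that repeats this step on a single knapsack constraint with $n$ items, adding unlifted minimal cover inequalities and deleting none. It can take $2^{\Omega(n)}$ rounds with most violated inequalities, and $2^{\Omega(\sqrt{n/\log n})}$ rounds if it may add any number of inequalities whose violation is within a fixed polynomial factor of the largest. For the most violated rule, deciding whether a given point is ever passed to the separation routine is EXP-complete. This holds even if the weights (but not the profits) are written in unary, in which case separation is easy.

*Keywords:* Integer programming; Cover inequalities; Cutting plane algorithm; Computational complexity

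## 1. Introduction

A separation routine is rarely called only once. In the approach of Crowder et al. [4], a violated cover inequality is added to the linear program, the program is solved again, and the new solution goes back to the routine. Klabjan et al. [14] stressed that separation should be analyzed on points that come from such a linear program. They proved it NP-hard for optimal solutions of the initial relaxation (see also Ferreira [9]), and solvable in linear time for optimal extreme points when the number of rows is fixed. Del Pia et al. [6] obtained similar results for other classes of knapsack inequalities.

For a single knapsack constraint, the first round is therefore easy. We ask what happens afterwards: which points reach the separation routine, and how many of them are there? We show that there can be exponentially many, that recognizing them is EXP-complete, and that separating them is NP-hard.

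We know of no earlier superpolynomial bound on the number of rounds for a knapsack constraint. The exponential bounds of Gu et al. [11] and of Hunsaker and Tovey [12] concern the size of a branching tree. Kelley's method is known to be exponentially slow on a nonpolyhedral convex function [16, Section 3.3.2], and Dadush et al. [5] discuss the lack of guarantees for the LP-based cut loop. The model for our question is the work on the simplex method that began with Klee and Minty [15] and continued with Disser and Skutella [7], Adler et al. [1], and Fearnley and Savani [8]. The last paper proves that predicting Dantzig's pivot rule is PSPACE-complete. The simplex method stores one basis. A cutting plane algorithm stores all its cuts, and we use them as an exponentially large memory.

Write $[n]=\{1,\dots,n\}$ and $z(S)=\sum_{j\in S}z_j$. The knapsack problem is
$$\max\{cx:\ ax\le b,\ x\in\{0,1\}^n\},$$
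where the data are positive integers and $a_j\le b$ for all $j$. A set $C\subseteq[n]$ is a *cover* if $a(C)>b$. With $y_j=1-x_j$, its cover inequality is $y(C)\ge1$, and its *violation* at $x$ is $1-y(C)$. A point of $[0,1]^n$ that violates some cover inequality also violates that of a minimal cover. For a set $\mathcal C$ of minimal covers, called the *pool*, let $\mathrm{LP}(\mathcal C)$ be
$$\max\{cx:\ ax\le b,\ 0\le x\le1,\ y(C)\ge1\text{ for }C\in\mathcal C\}.$$

A *run* starts with the empty pool. It computes an optimal extreme point of $\mathrm{LP}(\mathcal C)$, called an *iterate*, and stops if no cover inequality is violated. Otherwise it adds one or more violated minimal covers to the pool, which completes a *round*, and repeats. Inequalities are neither lifted nor deleted. In an *$\alpha$-run*, every added cover has at least $1/\alpha$ times the largest violation. The *standard run* is the 1-run that adds one cover per round and breaks all ties lexicographically.

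**Problem RSP**

*Input:* $(a,b,c)$ and a rational point $x^*$.

*Output:* Is $x^*$ an iterate of the standard run?

In Section 2 we show that one knapsack constraint can simulate an exponentially large system of inequalities. In Section 3 we use this to construct instances with $O(\ell+\ell^2\log\alpha)$ items on which every $\alpha$-run has at least $2^\ell-1$ rounds. For $\alpha=1$ this is best possible up to the constant in the exponent, since there are fewer than $2^n$ covers.

In Section 4 we prove that RSP is EXP-complete even if $a$ and $b$ are written in unary. For such inputs, dynamic programming solves both the knapsack problem and the separation problem in polynomial time (see e.g. [13]). The ellipsoid method then optimizes over all cover inequalities in polynomial time [10]. We also prove that, with weights in binary, separation is NP-hard on the iterates themselves. In all our instances the profits have polynomially many bits but are exponentially large.

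## 2. One knapsack constraint simulates a system of inequalities

A *system* has real variables $\eta_1,\dots,\eta_p$ and consists of the following data.

- **Equations.** We have $\eta_1=1$. Every other variable $\eta_k$ is either *free* or *defined* by $\eta_k+\eta(B_k)=0$, where $B_k\subseteq[k-1]$ and $|B_k|\le2$. Let $L$ be the affine space of solutions.
- **A code.** This is a vector $\omega$ of $p$ positive integers. Each singleton, and each set $B_k\cup\{k\}$, must be the only subset of $[p]$ with its $\omega$-sum.
- **Inequalities.** These are given by distinct integers $d_1,\dots,d_m$ between $1$ and $\omega([p])$. The system contains $\eta(S)\ge0$ for every $S$ with $\omega(S)\in\{d_1,\dots,d_m\}$.
- **A radius.** This is a positive integer $R$ such that some point of $Z=\{\eta\in L:\ |\eta_j|\le R\text{ for all }j\}$ satisfies all the inequalities.

A constant number of defined variables suffices to copy, negate, add or double earlier variables. The lexicographic order on $L$ is the lexicographic order of the free variables.

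The knapsack will have light and heavy items, and the relevant cover inequalities will read $x_g\le y(T)$, with $g$ heavy and $T$ a set of light items. Light items called *coins* supply constants, and light items called *carriers* hold the variables. One more light item, the *switch*, belongs to every cover that represents an inequality of the system. It stays out of the knapsack until the pool enforces all the equations.

**Auxiliary variables.** Let $\Omega=\omega([p])+3$ and $Q=4\Omega^2$, and let $U$ be the least power of 2 exceeding $pR$. We enlarge the system and give each variable a *size* $w$. The original variables have $w_j=\omega_j$.

- For $j\in[p]$, add variables $j',j'',j'''$ and the equations $\eta_j+\eta_{j'}=0$, $\eta_j+\eta_{j''}=0$ and $\eta_{j''}+\eta_{j'''}=0$. Let
$$w_{j'}=\omega_j+(p+j)Q,\qquad w_{j''}=(p+j)Q^2,\qquad w_{j'''}=(p+j)(Q+Q^2).$$
- For $i\in[m]$, add a variable $o_i$ of size $(m+i)Q^3$ and the equation $\eta_{o_i}=0$.
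- Starting from $\eta_1$, double $\log_2U$ times. Each doubling defines two negated copies of the current variable and then the negative of their sum. These variables get the sizes $Q^4,2Q^4,4Q^4,\dots$. Replace $\eta_1=1$ by the equation that sets the last of them equal to $U$.

Each point of $L$ extends uniquely to the new variables, and we keep the names $L$ and $Z$. Every equation now has the form $\eta(E)=\rho U$ with $\rho\in\{0,1\}$. On $Z$, all variables have absolute value at most $U$, and so do all sums $\eta(S)$ with $S\subseteq[p]$. We need two properties of the sizes.

(a) The set $E$ of an equation is the only set of size $w(E)$. The sets of size $d_i+w_{o_i}$ are exactly the sets $S\cup\{o_i\}$ with $S\subseteq[p]$ and $\omega(S)=d_i$.

(b) The sum $\sum_jw_j\eta_j$ over all variables is constant on $L$.

For (a), note that sums of sizes have no carries from the four lowest digits in base $Q$, and that the coefficient of $Q^4$ determines the doubling variables. A digit $p+j$ can only come from a single term, since two terms exceed $2p$. The same holds for a digit $m+i$. In the size of $\{j'',j'''\}$, the lowest digit excludes all original and singly primed variables, the next digit identifies $j'''$, and the remainder identifies $j''$. In the other cases the digits identify the new variables directly, and the property of the code does the rest. Property (b) holds because $w_j-w_{j'}-w_{j''}+w_{j'''}=0$ and the remaining new variables are constant.

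Let $\gamma_j=\omega_j$ for the original variables, $\gamma_{o_i}=\Omega-d_i$, and $\gamma_j=1$ for all others. To an equation $\eta(E)=\rho U$ we assign the *target* $(d,e)=(w(E),\gamma(E)+\rho)$, which has $1\le e\le\Omega-1$. To each $i\in[m]$ we assign the target $(d,e)=(d_i+w_{o_i},\Omega)$.

**Light items.** Let $K$ be the least power of 2 exceeding $\Omega$, let $D$ be the least power of 2 exceeding the sum of all sizes, and let $\theta=2K(D+2)$.

- The switch $s$ has weight 1.
- Each variable $j$ has a carrier, also denoted $j$, of size $w_j$ and weight $\theta w_j$.
- There are a first and a second coin of each *value* $\nu=1,2,4,\dots,KD$. Each target $(d,e)$ has one extra coin of value $Kd$.

A coin of value $\nu<K$ is *small* and has weight $2\nu$. A coin of value $Kd$ is *large*, and has size $d$ and weight $\theta d-2\Omega+1$.

Let $F$ be the total weight of the coins and carriers, and put $b=2F$. Every light item weighs at most $\Lambda=\theta D$. The six coins of values $KD$, $KD/2$ and $KD/4$ show that $F\ge3.5\Lambda-12K\ge3\Lambda$.

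**Heavy items.** Each heavy item $g$ is specified by a set $P_g$ of coins. Its value is $\nu_g=\nu(P_g)$ and its weight is $a_g=b+1-a(P_g)$. Thus a set $T$ of light items forms a cover with $g$ if and only if $a(T)\ge a(P_g)$. Most heavy items also have a second set $P'_g$.

- Each coin $j$ other than the first coin of value 1 has a heavy item $g$ with $P'_g=\{j\}$. For a second coin, $P_g$ consists of the first coin of the same value. For a first coin, it consists of the first and second coins of half the value. For an extra coin, it consists of the first coins in the binary expansion of $\nu_j$.
- Each target $(d,e)$ has a heavy item $g$ for which $P_g$ consists of the extra coin of the target and small coins of total value $e$. Hence
$$\nu_g=Kd+e,\qquad a(P_g)=\theta d+1-2(\Omega-e).\tag{1}$$
If the target comes from an equation with set $E$, then $P'_g=E$. If it comes from $i\in[m]$, there is no $P'_g$, and we call the item $g_i$.

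In all cases $a(P_g)\le\Lambda$, and $a(P'_g)\ge a(P_g)$ whenever $P'_g$ exists. The light items fit together, so every cover contains a heavy item.

Let $\sigma=(\sigma_1,\dots,\sigma_r)$ list all the forms $y(P_g)-x_g$ and $y(P'_g)-x_g$. Each is the slack of a cover inequality. Put $\Pi=\sum_i\sigma_i$ and $X=\sum_gx_g$. Below, sums over $g$ run over heavy items and sums over $j$ run over coins and carriers.

**Proposition 1.** *Suppose that $x_g\ge0$ for all heavy items, $y_j\ge0$ for all coins and carriers, and $\Pi\le0$. Then*
$$\sum_ga_gx_g-\sum_ja_jy_j\ \ge\ (b+1-3\Lambda)X.\tag{2}$$
*If also $x_s\ge0$ and $ax\le b$, then $X<1$.*

**Proof.** Each coin and carrier occurs in at least one $\sigma_i$, and each heavy item in at most two. So $\Pi\le0$ gives $\sum_jy_j\le2X$. Now (2) follows from $a_g\ge b+1-\Lambda$ and $a_j\le\Lambda$. The left side of (2) equals $ax-F-x_s$, which is at most $b-3\Lambda$ under the additional assumptions. □

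We next describe the points with $\sigma=0$. Let $t$ be the $y$-value of the first coin of value 1. Going through the coins in order, we obtain
$$y_j=t\nu_j\ \text{ for coins},\qquad x_g=t\nu_g\ \text{ for heavy items}.\tag{3}$$
If $t>0$, write
$$y_j=t\,(Kw_j+\gamma_j+\eta_j/U)\ \text{ for carriers}.\tag{4}$$
The remaining conditions $y(E)=x_g$ then say exactly that $\eta\in L$.

At the points given by (3) and (4) we have $ax=F+x_s+tA$, where, by (b), $A$ does not depend on $\eta\in L$. Applying (2) with $t=1$ and $\eta\in Z$ shows that $A>0$. For $\eta\in L$, let $x(\eta)$ be the point given by (3) and (4) with $x_s=1$ and $t=(b-F-1)/A$. The map $x(\cdot)$ is affine and injective, and $ax(\eta)=b$.

Conversely, every $x\in[0,1]^n$ with $ax=b$, $\sigma=0$ and $x_s=1$ lies in $x(L)$, because $t=0$ would give $ax\le F+1<b$.

For $S\subseteq[p]$ with $\omega(S)=d_i$, define
$$C(S)=S\cup\{o_i,s,g_i\}.$$

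**Proposition 2.** *The set $C(S)$ is a minimal cover, and its violation at $x(\eta)$ is $-t\eta(S)/U$ for every $\eta\in L$. If $\eta\in Z$, then $x(\eta)$ lies in $[0,1]^n$ and satisfies the inequalities of all minimal covers not of this form.*

**Proof.** By (1), $a(C(S))=b+1$, so $C(S)$ is a minimal cover. Its violation follows from (3), (4) and $\gamma(S)+\gamma_{o_i}=\Omega$.

Let $\eta\in Z$. Then $y_j\ge tKw_j$ for every carrier, and $X<1$ by Proposition 1. Each coin or carrier occurs in a vanishing form $\sigma_i$, so its $y$-value is at most some $x_g$. Hence $x(\eta)\in[0,1]^n$. Since $X<1$, no cover with two heavy items is violated.

Consider a cover $\{g\}\cup T$ with $T$ light. Let $q$ be the total size of the large coins and carriers in $T$, and let $\mu$ be the total value of its small coins. Then
$$y(T)\ge t(Kq+\mu),\qquad a(T)\le\theta q+2\mu+1<\theta q+4K.$$
The cover inequality therefore holds whenever $Kq+\mu\ge\nu_g$.

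Suppose that $P_g$ has only small coins. Then $\nu_g\le K$ and $a(P_g)=2\nu_g$. So $q\ge1$ or $\mu\ge\nu_g$, and we are done.

Otherwise let $d\le D$ be the total size of the large coins in $P_g$. Then
$$a(P_g)\ge(\theta-2K)d\ge\theta(d-1)+4K,$$
so $q\ge d$. This settles the heavy items that belong to coins, since they have $\nu_g=Kd$.

Now let $g$ belong to a target $(d,e)$. If $q>d$, we are done because $e<K$. If $q=d$ and $T$ contains a large coin, then $a(T)\le\theta d-2\Omega+2\mu+2$. By (1), this gives $\mu\ge e$, and we are done again.

In the remaining case, $T$ has no large coin and its carriers have total size $d$, so (a) applies. If the target comes from an equation, then $T\supseteq E$ and $y(T)\ge y(E)=x_g$. If $g=g_i$, the carriers form a set $S\cup\{o_i\}$ with $\omega(S)=d_i$, whose weight is $a(P_g)-1$. If $T$ contains a small coin, then
$$y(T)\ge x_g+t\,(1+\eta(S)/U)\ge x_g.$$
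If it does not, it must contain the switch, and the cover is $C(S)$. □

**Profits.** We choose $c$ so that $\mathrm{LP}(\mathcal C)$ lexicographically maximizes
$$ax,\ -\Pi,\ -\sigma_1,\dots,-\sigma_r,\ x_s,\ x_1,\dots,x_n,\tag{5}$$
where items $1,\dots,p$ are the carriers of the original variables. This is a perturbation of the choice $c=a$ made in [14, Theorem 1].

The usual weighting achieves this. For every pool, the coordinates of an extreme point have a common denominator of at most $\Delta=n!\,b$. Let $W$ bound the $\ell_1$-norms of the coefficient vectors in (5). Combine these vectors with decreasing consecutive powers of $W\Delta^2+2$. If two extreme points differ in a form, they differ in it by at least $1/\Delta^2$, which outweighs all later forms. Hence the lexicographic maximizer is the unique optimal solution. The vector $c$ is positive and has polynomially many bits.

**Proposition 3.** *Every run has an iterate in $x(L)$. No cover $C(S)$ is added before the first such iterate, and all later iterates lie in $x(L)$.*

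**Proof.** Let $\bar\eta\in Z$ satisfy all inequalities of the system. By Proposition 2, $x(\bar\eta)$ is feasible for every pool. Comparing with it in (5), we see that every iterate has $ax=b$ and $(\Pi,\sigma)\le_{\rm lex}0$. By Proposition 1, every iterate has $X<1$. So every cover that is added contains exactly one heavy item.

If an iterate has $\sigma=0$, the same comparison gives $x_s=1$, so the iterate lies in $x(L)$. The feasible region only shrinks and always contains $x(\bar\eta)$. Hence all later iterates also have $\sigma=0$.

If an iterate has $\sigma\ne0$, then some $\sigma_i$ is negative, because $\Pi\le0$. So the run does not stop there. Since runs are finite, some iterate has $\sigma=0$.

We claim that all earlier iterates have $x_s=0$. A cover containing $s$ is not violated at such a point, so the claim completes the proof. By induction, we may assume that no cover in the pool contains $s$.

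Suppose that $x_s>0$. For a small $\varepsilon>0$, multiply by $1+\varepsilon$ every heavy $x_g$, and every $y_j<1$ of a coin or carrier. An inequality $x_g\le y(T)$ of the pool remains valid: either both sides are scaled, or $y(T)\ge1>(1+\varepsilon)x_g$. By (2), $ax$ increases by a nonnegative amount of order $\varepsilon$. Decrease $x_s$ by this amount. The new point is feasible and has $ax=b$.

If no coin or carrier had $y_j=1$, the lexicographically negative vector $(\Pi,\sigma)$ has been multiplied by $1+\varepsilon$. Otherwise the new value of $\Pi$ is less than $(1+\varepsilon)\Pi\le\Pi$. In both cases (5) has improved, a contradiction. □

From now on we identify the inequality $\eta(S)\ge0$ with $C(S)$, and the point $\eta$ with $x(\eta)$.

**Theorem 1.** *From a system one can compute in polynomial time an instance $(a,b,c)$ and an injective affine map $x(\cdot)$ on $L$ with the following properties.*

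(i) *We have $n=O(p+m+\log(R\,\omega([p])))$, and $b$ is bounded by a polynomial in $R$ and $\omega([p])$. Every $\mathrm{LP}(\mathcal C)$ has a unique optimal solution.*

(ii) *On $x(L)$, the inequalities of the system are minimal cover inequalities, with all violations multiplied by one positive constant. All other minimal cover inequalities hold on $x(Z)$.*

(iii) *Every run reaches $x(L)$ before adding any inequality of the system, and then stays in $x(L)$. From then on, each iterate is lexicographically at most every point of $Z$ that satisfies those inequalities of the system that are in the pool.*

**Proof.** The number of carriers and targets is $O(p+m+\log U)$, and there are $O(\log(KD))$ first and second coins. Since $p,m\le\omega([p])$, the numbers $K$, $D$ and $\theta$ are polynomial in $R$ and $\omega([p])$. Together with the choice of $c$, this gives (i). Parts (ii) and (iii) follow from Propositions 2 and 3 and from (5), since $x_j(\eta)$ is a decreasing function of $\eta_j$. □

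## 3. The number of rounds is exponential

We now build a binary counter. Its inequalities exclude strings in lexicographic order, as in lexicographic cutting plane methods (see e.g. [3]). We call them *ordinary*. The other inequalities of the system are *guards*. Whenever the iterate is not the intended point, some guard is violated so strongly that no ordinary inequality can be added.

**Theorem 2.** *For all positive integers $\ell$ and $\alpha$ there is a knapsack instance with $n=O(\ell+\ell^2\log\alpha)$ items and data of polynomially many bits on which every $\alpha$-run has at least $2^\ell-1$ rounds.*

**Proof.** Let $h_i=\alpha^i(\ell+i)$ for $i\in[\ell]$, and let $M$ be the least power of 2 exceeding $2\alpha^\ell$. Then
$$h_{i+1}>\alpha h_i,\qquad Mh_1\ge h_\ell,\qquad M>2\alpha.$$
The free variables are $\xi_1,\dots,\xi_\ell$. Put $\lambda_{j,0}=M\xi_j$ and $\lambda_{j,1}=M(h_j-\xi_j)$. For $i\in[\ell]$ and $u\in\{0,1\}^{i-1}$, let
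$$f_{i,u}=\xi_i+2\sum_{j<i}\lambda_{j,u_j}.$$
The pair $(i,u)$ has the ordinary inequality $f_{i,u}-h_i\ge0$ and the guard $Mf_{i,u}\ge0$.

We first express these inequalities as a system. For each $j$, define variables with the values $\xi_j-h_j$ and $M\xi_j$. Define also a quadruple of variables with the values $\lambda_{j,0},\lambda_{j,0},\lambda_{j,1},\lambda_{j,1}$, and a second quadruple with $M$ times these values. Members of quadruples are not used in the definitions of other variables. The constants $\ell+i$ take $O(\ell)$ additions in total. Each multiplication by $\alpha^i$ or $M$ takes $O(1+\ell\log\alpha)$ additions. So $p=O(\ell+\ell^2\log\alpha)$.

The code is written in base 23. Each variable outside the quadruples has a digit position of its own, with digit 1. The members of a quadruple share a position, with digits $4,7,5,6$ in the order above. A digit sum between 4 and 7 identifies one member, so this is a code. The digit sum 11 arises exactly from the first pair and from the second pair. Thus, for each $i$, the ordinary inequalities are exactly the sets with one particular $\omega$-sum, and so are the guards. Hence $m=2\ell$.

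Take $R=2M^2(8M)^\ell h_\ell$, so that $Z$ contains all points with $\max_j|\xi_j|\le(8M)^\ell h_\ell$. For $v\in\{0,1\}^\ell$, let $\xi^v=(v_1h_1,\dots,v_\ell h_\ell)$, and let $v_{<i}$ denote the first $i-1$ bits of $v$. If $\xi$ agrees with $\xi^v$ in the first $i-1$ coordinates, then
$$f_{i,u}=\xi_i\ \text{ if }u=v_{<i},\qquad f_{i,u}\ge\xi_i+2h_\ell\ \text{ otherwise}.\tag{6}$$
In particular, $\xi^{1\cdots1}$ satisfies all the inequalities. So Theorem 1 applies and gives an instance of the required size.

Consider an $\alpha$-run from the time it reaches $x(L)$. We read strings as binary numbers. We say that the run is in *stage $v$* if the ordinary inequalities in the pool are exactly those $(i,u)$ with $u10\cdots0\le v$. It starts in stage 0. In stage $v$, the ordinary inequality $(i,v_{<i})$ is in the pool if and only if $v_i=1$. By (6), $\xi^v$ satisfies all guards and all ordinary inequalities in the pool. So the iterate $\xi$ satisfies $\xi\le_{\rm lex}\xi^v$.

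Suppose that $\xi\ne\xi^v$, and let $k$ be the first coordinate in which they differ. Then $\xi_k<v_kh_k$. So the ordinary inequality $(k,v_{<k})$ is not in the pool, and $v_k=0$. Hence $\xi_k<0$, and the corresponding guard is not in the pool either. Define
$$\xi'_j=\xi^v_j\quad(j<k),\qquad \xi'_k=-h_\ell,\qquad \xi'_j=(8M)^jh_\ell\quad(j>k).$$
This point lies in $Z$. By (6), it satisfies the inequalities in the pool with $i\le k$. For $i>k$ it has
$$f_{i,u}\ge\xi'_i-2M\sum_{j<i}|\xi'_j|\ge\tfrac12\xi'_i\ge h_i.$$
Theorem 1(iii) now gives $\xi_k\le-h_\ell$.

Let $V$ be the largest value of $-f_{i,u}$ at $\xi$, so that $V\ge h_\ell$. Some guard is violated by $MV$. Every ordinary inequality is violated by at most $h_\ell+V\le2V<MV/\alpha$. So the run continues and stays in stage $v$.

Suppose now that $\xi=\xi^v$ and $v\ne1\cdots1$. By (6), the violated ordinary inequalities are the $(i,v_{<i})$ with $v_i=0$, and their violations are the numbers $h_i$. Since $h_{i+1}>\alpha h_i$, only the one with the largest $i$ can be added. For this $i$ we have $v_{<i}10\cdots0=v+1$.

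Hence the run passes through all $2^\ell$ stages, advancing by at most one stage per round. □

Taking $\alpha=1$ shows that the worst-case number of rounds with most violated covers is $2^{\Theta(n)}$, however ties are broken.

For a fixed positive integer $k$, take $\alpha=\ell^{3k}$. Then $\alpha\ge n^k$ for large $\ell$, and we obtain $2^{\Omega(\sqrt{n/\log n})}$ rounds for every $n^k$-run. This includes the rule that maximizes the Euclidean distance from the iterate to the cut, which loses at most a factor $\sqrt n$ in violation. Taking $\alpha=2^\ell$ gives $2^{\Omega(n^{1/3})}$ rounds with a tolerance of $2^{\Omega(n^{1/3})}$.

Some restriction on the added covers is necessary, by an observation used in Clarkson's algorithm [2]. On our instances, the final iterate is the unique optimal solution for some pool of at most $n$ covers, and every earlier iterate violates one of them. So a run that adds all violated minimal covers has at most $n$ rounds.

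## 4. The problem RSP is EXP-complete

We start from a succinct form of the circuit value problem.

**Problem SCP**

*Input:* Boolean circuits for two maps $\varphi,\psi:\{0,1\}^\ell\to\{0,1\}^\ell$, and a string $v^*\ne1\cdots1$.

*Output:* Scan the strings in increasing order, and mark $v$ if neither $\varphi(v)$ nor $\psi(v)$ has been marked earlier. Is $v^*$ marked?

SCP is EXP-hard by the standard proof for succinct circuit value [17, Chapter 20]. Indeed, the computation table of an exponential-time machine is evaluated by copies of one fixed circuit of NOR gates. Number the gates by time, tape position and place within the copy. The inputs $\varphi(v)$ and $\psi(v)$ of gate $v$ are then computable in polynomial time, and the marked gates are those with value 1. Setting $\varphi(v)=\psi(v)=v$ produces the constant 1, from which the initial row is obtained.

**Theorem 3.** *RSP is EXP-complete, even if $a$ and $b$ are written in unary. On the hard instances, all 1-runs give the same answer.*

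**Proof.** The standard run has fewer than $2^n$ rounds, and each can be carried out in exponential time. So RSP is in EXP.

We reduce from SCP. Let
$$h_i=\ell^3+i\quad(i\in[\ell]),\qquad H=\ell^3+\ell+1,\qquad M=2H^2.$$

*The system.* The free variables, collectively denoted $\xi$, are *bits* $\beta_1,\dots,\beta_\ell$, a number of *gates*, and a last variable $z$. Every free variable has the guard $M\xi_k\ge0$. A gate $\xi_k$ has two earlier free variables $\xi_i,\xi_j$ as inputs, possibly equal, and the additional guard
$$M(\xi_k+\xi_i+\xi_j-1)\ge0.$$
If the inputs are nonnegative integers and positive means true, the least value allowed for $\xi_k$ is their NOR.

Let $v_i$ be the truth value of $\beta_i$. Directly after $\beta_i$ we place gates computing $1-v_i$ and $v_i$. After the last bit we place polynomially many gates computing the other predicates used below. We write $\langle P\rangle$ for the gate computing the predicate $P$.

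There are $\ell+1$ disjoint *blocks* of defined variables. For $i\le\ell$, block $i$ has a variable $(j,\epsilon)$ with value $H\langle v_j\ne\epsilon\rangle$ for each $j<i$ and $\epsilon\in\{0,1\}$. Block $\ell+1$ has a variable $(I,\epsilon)$ for each $I\in[\ell]^3$ and $\epsilon\in\{0,1\}^3$, with value
$$\langle\epsilon\ne v_I\rangle+(H-1)\,\big\langle\epsilon\notin\{v_I,\varphi(v)_I,\psi(v)_I\}\big\rangle.$$
Here $v_I$ is the triple of bits of $v$ in the positions $I$. The ordinary inequalities are
$$(\beta_i-h_i)+\eta(T)\ge0\quad\text{for all subsets $T$ of block $i$ with }|T|=i-1,\tag{7}$$
$$(z-H)+\eta(T)\ge0\quad\text{for all subsets $T$ of block $\ell+1$ with }|T|=\ell^3.\tag{8}$$

We make the first term in (7) or (8) a single defined variable, called the *head* of its block. We also make the left side of each guard a single defined variable. This takes polynomially many variables. We can choose a polynomial $R$ such that $Z$ contains all points with $\max_k|\xi_k|\le2H^2$. The point with all $\xi_k=H$ satisfies every inequality.

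Let $\kappa_j=i$ if variable $j$ is a member or the head of block $i$, and $\kappa_j=0$ otherwise. Let $\chi_j=1$ for heads and $\chi_j=0$ otherwise. In base $p^4+1$, give $\omega_j$ the seven digits
$$1,\quad j,\quad j^2,\quad j^3,\quad\kappa_j,\quad\kappa_j^2,\quad\chi_j.$$
There are no carries in $\omega(S)$. The first four digit sums identify every set with at most three elements, so $\omega$ is a code.

The digit sums also determine $|S|$, $\chi(S)$ and $\sum_{j\in S}(\kappa_j-i)^2$ for each $i$. Hence they determine whether $S$ occurs in (7) or (8). Since $\omega([p])$ is polynomial, we can list suitable numbers $d_1,\dots,d_m$ in polynomial time. Theorem 1 gives an instance in which $b$ is polynomially bounded.

*The intended point.* Divide the guards by $M$ for the moment. In terms of the free variables, every inequality then has nonnegative integer coefficients with sum at most $H^2$. It has coefficient 1 on its last variable and an integer right-hand side at most $H$.

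Consider a 1-run that has reached $x(L)$. Define $\xi^*$ by giving each free variable in turn the least value allowed by the guards and the ordinary inequalities in the pool that end in that variable. Here all guards count, whether or not they are in the pool. The coordinates of $\xi^*$ are integers in $[0,H]$. By Theorem 1(iii), the iterate $\xi$ satisfies $\xi\le_{\rm lex}\xi^*$.

Suppose that $\xi\ne\xi^*$, and let $k$ be the first coordinate in which they differ. Given the common earlier coordinates, the system's inequalities in the pool that end in $\xi_k$ impose integer lower bounds on it. These bounds are at most $\xi_k<\xi^*_k$, and hence at most $\xi^*_k-1$. In particular, the value $\xi^*_k$ is imposed by a guard.

Change $\xi^*$ by lowering coordinate $k$ by 1 and setting all later coordinates to $2H^2$. The resulting point of $Z$ satisfies the system's inequalities in the pool, since those ending after $k$ have left side at least $2H^2-H^2\ge H$. Therefore $\xi_k\le\xi^*_k-1$.

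It follows that the largest violation of a guard, in its original scale, is $MV$ for some $V\ge1$. All free variables are then at least $-V$. So an ordinary inequality is violated by at most $H+H^2V<MV$. We conclude that the run neither stops nor adds an ordinary inequality until its iterate equals $\xi^*$. At $\xi^*$, by Theorem 1(ii), only ordinary inequalities can be violated.

*The computation.* Let $v$ be the string given by the bits of $\xi^*$. For $u\in\{0,1\}^{i-1}$, let $(i,u)$ denote inequality (7) with $T=\{(j,u_j):j<i\}$. At $\xi^*$, the set $T$ of $(i,v_{<i})$ has $\eta(T)=0$, and every other set allowed in (7) has $\eta(T)\ge H>h_i$.

For $u\in\{0,1\}^\ell$, let $T(u)=\{(I,u_I):I\in[\ell]^3\}$. We say that $u$ is *stored* if inequality (8) for $T(u)$ is in the pool. At $\xi^*$, the set $T(v)$ is the only set allowed in (8) with $\eta(T)=0$. For $u\ne v$,
$$1\le\eta(T(u))\le\ell^3\ \text{ if }u\in\{\varphi(v),\psi(v)\},\qquad\eta(T(u))\ge H\ \text{ otherwise}.\tag{9}$$
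For the second part, let $I$ consist of positions in which $u$ differs from $v$, $\varphi(v)$ and $\psi(v)$, respectively.

We claim that, for each $v$ in turn, there is a time at which the ordinary inequalities in the pool are exactly

- the $(i,u)$ with $u10\cdots0\le v$, and
- those that store the marked strings smaller than $v$.

This holds at the start for $v=0$. Assume it for some $v\ne1\cdots1$. By induction on $i$, the point $\xi^*$ has $\beta_i=v_ih_i$. The violated inequalities (7) are the $(i,v_{<i})$ with $v_i=0$, with violations $h_i$.

If $v$ is marked, neither $\varphi(v)$ nor $\psi(v)$ is stored, so $z=0$ by (9). The inequality storing $v$ has violation $H>h_\ell$ and is the unique most violated one. It is added, and the next intended point has $z=H$. If $v$ is not marked, (9) gives $H-\ell^3\le z\le H-1$.

In both cases the inequalities (8) are now violated by at most $\ell^3<h_1$. So the next ordinary inequality is $(i,v_{<i})$ for the last $i$ with $v_i=0$. This proves the claim for $v+1$.

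Let $x^*$ correspond to the point with $\beta_i=v_i^*h_i$, correct gate values and $z=H$. It is computable in polynomial time. It lies in $x(L)$ and violates no guard, so it is an iterate only if it is an intended point. By the analysis above, $x^*$ is an iterate if and only if $v^*$ is marked. □

Taking $\varphi$ and $\psi$ to be the identity gives instances with $n$ and $b$ polynomial in $\ell$ on which every 1-run has at least $2^\ell-1$ rounds.

We finally return to the separation problem. The hard instances in [14] have either a point that need not be extreme, or linearly many original constraints. Theorem 1 shows that the algorithm produces hard extreme points from a single constraint.

**Theorem 4.** *For one knapsack constraint with weights in binary, it is NP-hard to decide whether $x^*$ violates a cover inequality, even if $x^*$ is promised to be an iterate of every 1-run.*

**Proof.** Take a subset sum instance with positive integers $r_1,\dots,r_q$ and target $r$, where $1\le r\le\sum_jr_j$. The system has one free variable $\xi$, and a constant number of defined variables that include $3\xi$ and $\xi-1$. In a sufficiently large base, these variables and $\eta_1$ each get a digit position of their own. There are $q$ further variables, all defined to be 0. The $j$th of them has the digits $q+j$ and $r_j$ in two shared positions. This is a code.

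The list $d_1,\dots,d_m$ contains the code of $3\xi$. It also contains all numbers up to $\omega([p])$ that have digit 1 in the position of $\xi-1$, a digit at most $2q^2$ in the first shared position, digit $r$ in the second, and zeros elsewhere. The inequalities are thus $3\xi\ge0$ and one copy of $\xi-1\ge0$ for each solution of the subset sum instance. Choose $R$ so that $Z$ contains the points $\xi=-1,0,1$, and apply Theorem 1.

As long as no inequality of the system is in the pool, an iterate in $x(L)$ has $\xi\le-1$. There $-3\xi>1-\xi$, so every 1-run adds $3\xi\ge0$ before any other inequality of the system. The next iterate $x^*$ has $\xi=0$. By Theorem 1(ii), it violates a cover inequality if and only if the subset sum instance has a solution. □
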